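# A Splitting Theorem for the Linear Independence Assumption of a Sub-feasible SQP Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential quadratic programming (SQP) algorithm of Guo, Bai and Jian accepts an arbitrary initial point. Its convergence theory assumes that, at every point of $R^n$, the vanishing and the most violated constraints have linearly independent gradients. We ask which convex problems satisfy this assumption. If the feasible set is nonempty and bounded, we prove that the assumption forces a linear separation of the variables into blocks, where a block with $k$ variables carries at most $k+1$ constraints. All such block sizes occur. Hence there are at most $2n$ constraints, and affine constraints must describe a product of simplices. The assumption cannot be omitted: two redundant ellipsoidal constraints, added to an essentially arbitrary problem with a bounded feasible set, make the algorithm converge to infeasible points from an open set of initial points. Finally, a sign restriction in one linear system restores finite entry into the feasible set for convex constraints under Slater's condition.

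## 1. Introduction

We study the problem
$$\min\ f_0(x)\quad {\rm s.t.}\quad f_i(x)\le 0,\ \ i\in I:=\{1,\dots,m\},\tag{1}$$
with continuously differentiable $f_i:R^n\to R$. Its feasible set is $\Omega$, and
$$g_i(x):=\nabla f_i(x),\qquad \varphi(x):=\max\{0,f_1(x),\dots,f_m(x)\}.$$
Equality constraints are treated in Remark 3.1.

Methods that reduce $\varphi$ and $f_0$ in a single process go back to Polak, Trahan and Mayne [1]. Strongly sub-feasible methods also keep every satisfied constraint satisfied; see [2, 3]. Guo, Bai and Jian [4] require only that the number of satisfied constraints never decreases. Their iteration consists of one quadratic program (QP) and one or two systems of linear equations. Their analysis assumes that the gradients indexed by
$$I(x):=\{i\in I:\ f_i(x)=0\ \text{ or }\ f_i(x)=\varphi(x)\}$$
are linearly independent for every $x\in R^n$.

On $\Omega$ this is the usual linear independence constraint qualification (LICQ). Outside $\Omega$ it is the hypothesis that permits an arbitrary initial point. Other methods use different hypotheses, for example a Mangasarian–Fromovitz condition in [2] and a feasibility-reduction condition in the recent work of Li and Milz [5]. We know of no work that determines what the hypothesis of [4] says about the problem itself. We obtain the following results.

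- For convex constraints with a nonempty bounded feasible set, the hypothesis forces the constraint system to be a Cartesian product. We determine exactly which block sizes and which families of active sets occur (Theorem 3.1).

- Redundant constraints can destroy both the hypothesis and the global convergence of the algorithm. This happens for every choice of its parameters, and from an open set of initial points (Theorem 4.1 and Corollary 4.1).

- After a small modification, the algorithm becomes feasible in finitely many iterations on bounded, strictly feasible convex systems (Theorem 5.1).

For affine constraints, Theorem 3.1 is close to the description of strongly positively independent sets by McKinney [6] and Hansen and Klee [7]. Those results concern a fixed set of vectors. Here the gradients vary with $x$, and independence is known only on certain level sets, yet the splitting is still linear and global.

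Jamming of feasible direction methods is classical [8]. Wächter and Biegler [9] showed that a class of interior point methods can stall at infeasible points of a particular problem with a nonlinear equality. Our construction starts from a general problem, and it preserves convexity, the feasible set and the KKT points.

Section 2 recalls the algorithm. Sections 3, 4 and 5 prove the three results in the order above. Section 6 examines the test problems of [4], and Section 7 concludes.

We write $I^-(x):=\{i\in I: f_i(x)\le0\}$. We put $\bar f_i(x):=f_i(x)$ for $i\in I^-(x)$, and $\bar f_i(x):=f_i(x)-\varphi(x)$ otherwise. Thus $\bar f_i(x)\le 0$, with equality exactly on $I(x)$. The argument $x$ is omitted when it is clear.

## 2. Description of algorithm

The following are Assumptions 2.1(ii) and 3.1(ii) of [4].

**Assumption 2.1.** For every $x\in R^n$, the vectors $g_i(x)$, $i\in I(x)$, are linearly independent.

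**Assumption 2.2.** The matrices $H_k$ are symmetric, and $a\|d\|^2\le d^TH_kd\le b\|d\|^2$ for all $d$ and $k$, with fixed $a,b>0$.

For problem (1), the algorithm of [4] takes the following form.

**Algorithm 2.1.** The parameters are $\epsilon>0$, $\rho>1$, $0<\theta<\sigma<1$, $\eta,\alpha,\hat\alpha\in(0,1)$ and $\tau\in(2,3)$. One iteration at $x=x^k$, $H=H_k$ is as follows.

**Step 1.** Let $d_0$ solve
$$\min\ g_0^Td+\tfrac12d^THd\quad{\rm s.t.}\quad \bar f_i+g_i^Td\le0,\ i\in I.$$
Stop if $d_0=0$ and $\varphi=0$. Otherwise put
$$Q_i=|\bar f_i|\,(|\bar f_i+g_i^Td_0|+\|d_0\|),\qquad r=\|d_0\|+\varphi^\sigma,\qquad r'=\|d_0\|^\tau+\varphi^\sigma.$$

**Step 2.** Obtain $d_2$ from the system
$$Hd+\sum_{i\in I}h_ig_i=0,\qquad g_i^Td-Q_ih_i=-\zeta_i,\ \ i\in I,\tag{2}$$
with $\zeta_i=r'+f_i(x+d_0)-f_i(x)-g_i^Td_0$. Put $d=d_0+d_2$. Try $t=1$, and then $t=\frac12,\frac14,\dots$ as long as $t\ge\epsilon$, in
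$$\begin{cases}f_0(x+td)\le f_0(x)+\alpha t\,g_0^Td_0+\rho(1-\alpha)t\varphi^\theta,\\ \varphi(x+td)\le\max\{0,\varphi-\alpha tr'\},\\ |I^-(x+td)|\ge|I^-(x)|.\end{cases}\tag{3}$$
At the first success, set $x^{k+1}=x+td$ and end the iteration.

**Step 3.** Obtain $d_1$ from (2) with $\zeta_i=r$. Put $\hat d=(1-\beta)d_0+\beta d_1$, where $\beta$ is the largest number in $[0,1]$ with
$$g_0^T\hat d\le\theta g_0^Td_0+\varphi^\theta.\tag{4}$$

**Step 4.** Set $x^{k+1}=x+t\hat d$, where $t$ is the first of $1,\eta,\eta^2,\dots$ with
$$\begin{cases}f_0(x+t\hat d)\le f_0(x)+\hat\alpha t\,g_0^T\hat d+\rho(1-\hat\alpha)t\varphi^\theta,\\ \varphi(x+t\hat d)\le\max\{0,\varphi-\hat\alpha t\beta r\},\\ |I^-(x+t\hat d)|\ge|I^-(x)|.\end{cases}\tag{5}$$

We record some elementary facts. The point $d=0$ is feasible for the QP, and $|\bar f_i|\le|\bar f_i+g_i^Td_0|+\|g_i\|\|d_0\|$. Hence
$$g_0^Td_0\le-\tfrac a2\|d_0\|^2,\qquad \|d_0\|\le\tfrac2a\|g_0\|,\qquad \bar f_i^{\,2}\le\max\{1,\|g_i\|\}\,Q_i.\tag{6}$$
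A solution of (2) with $\zeta=0$ satisfies $d^THd+\sum Q_ih_i^2=0$. Therefore (2) is nonsingular whenever the $g_i$ with $Q_i=0$ are linearly independent.

## 3. Structure of the constraints

Call $J\subseteq I$ *attainable* if all $f_i$, $i\in J$, vanish at a common point of $\Omega$. The first lemma needs no convexity.

**Lemma 3.1.** Suppose that Assumption 2.1 holds and that $\varphi$ has bounded sublevel sets. If all $f_i$, $i\in J$, are nonnegative at a common point of $R^n$, then $J$ is attainable.

**Proof.** Let $x$ minimize $\varphi$ on the nonempty closed set $\{f_i\ge0,\ i\in J\}$. Suppose that $\varphi(x)>0$. By Assumption 2.1 there is a $d$ with $g_i^Td=1$ when $f_i(x)=0$, and $g_i^Td=-1$ when $f_i(x)=\varphi(x)$. A short step along $d$ stays in the set and lowers $\varphi$, a contradiction. So $x\in\Omega$, and $f_i(x)=0$ for $i\in J$. ∎

**Assumption 3.1.** The functions $f_i$, $i\in I$, are convex and nonconstant, and $\Omega$ is nonempty and bounded.

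For $J\subseteq I$ define
$$G_i:=\{g_i(x):x\in R^n\},\qquad U_J:={\rm span}\bigcup_{i\in J}G_i,\qquad R_J:=\{w:\ u^Tw\le0\ \ \forall u\in G_i,\ i\in J\}.$$
We use three standard facts [10, Section 8].

- $R_J$ is the recession cone of every nonempty set $\{f_i\le c,\ i\in J\}$.
- The recession cone of a nonempty closed convex set $D$ consists of the limits of sequences $t_jx_j$ with $x_j\in D$ and $t_j\downarrow0$.
- Such a set $D$ is bounded exactly when this cone is $\{0\}$.

Under Assumption 3.1 it follows that $R_I=\{0\}$ and that $\varphi$ has bounded sublevel sets.

Call $J$ *balanced* if $R_J$ is a linear subspace, or equivalently if $R_J=U_J^\perp$. For example, a lower and an upper bound on one variable form a balanced pair. The next lemma is the main step.

**Lemma 3.2.** Suppose that Assumptions 2.1 and 3.1 hold. If $J$ is balanced, then $K:=I\setminus J$ is balanced and $R^n=U_J\oplus U_K$.

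**Proof.** We may assume that $J$ and $K$ are nonempty. Put $L=R_J$ and
$$\chi(x)=\max_{i\in J}f_i(x),\qquad \psi(x)=\min_{w\in L}\ \max_{i\in K}f_i(x+w).$$
The minimum is attained because $R_K\cap L=R_I=\{0\}$. Both functions are finite and convex, hence continuous, and both are invariant under translation by $L$. The sublevel sets of $\chi$ in $L^\perp$ are compact.

*Claim.* Suppose that (a) $\chi(x)\le0\le\psi(x)$, or (b) $\psi(x)=0<\chi(x)$. Then some $x'$ satisfies
$$\chi(x')<\max\{0,\chi(x)\},\qquad \psi(x')>\psi(x).$$

To prove the claim, translate $x$ along $L$ so that $\psi(x)=\max_{i\in K}f_i(x)$. Put
$$A=\{i\in K:f_i(x)=\psi(x)\},\qquad B=\{i\in J:f_i(x)=\max\{0,\chi(x)\}\}.$$
In case (a), $f_i(x)=\varphi(x)$ on $A$ and $f_i(x)=0$ on $B$. In case (b) the roles are reversed. So $A\cup B\subseteq I(x)$, and there is a $d$ with $g_i^Td=1$ on $A$ and $g_i^Td=-1$ on $B$.

Since $x$ minimizes $\max_{i\in K}f_i$ on $x+L$, some convex combination $\nu=\sum_{i\in A}\lambda_ig_i(x)$ lies in $L^\perp$. For all $w\in L$, convexity gives
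$$\max_{i\in K}f_i(x+td+w)\ge\sum_{i\in A}\lambda_if_i(x+td+w)\ge\psi(x)+\nu^T(td+w)=\psi(x)+t.$$
Thus $x'=x+td$ has both properties for small $t>0$. This proves the claim.

The function $\psi$ attains its maximum on $\{\chi\le0\}$, and by case (a) this maximum is negative. Suppose that $\{\psi\ge0\}$ is nonempty. Then $\chi$ attains its minimum on this set at some $x$, and $\chi(x)>0$. If $\psi(x)>0$, a short step towards a point of $\Omega$ lowers $\chi$ and keeps $\psi$ positive. If $\psi(x)=0$, case (b) applies. Both alternatives contradict minimality, so $\psi<0$ on $R^n$.

Consequently $D=\{f_i\le0,\ i\in K\}$ satisfies $D+L=R^n$. Given $u\in R^n$, choose $w_j\in L$ with $ju+w_j\in D$ for $j=1,2,\dots$. If $\|w_j\|/j$ were unbounded, a subsequence of $(ju+w_j)/\|w_j\|$ would converge to a unit vector in $R_K\cap L$, which is impossible. So a subsequence of $w_j/j$ converges to some $w\in L$, and $u+w\in R_K$. Hence $R_K+L=R^n$.

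Finally, let $u\in R_K$ and write $-u=u'+w$ with $u'\in R_K$ and $w\in L$. Then $u+u'\in R_K\cap L=\{0\}$, so $-u\in R_K$. Thus $R_K$ is a subspace complementary to $R_J$. Taking orthogonal complements finishes the proof. ∎

We next use Rado's theorem [11]: the sets $G_i$, $i\in J$, have linearly independent representatives $u_i\in G_i$ if and only if $\dim U_{J'}\ge|J'|$ for all $J'\subseteq J$. The version for finite sets suffices, since each $G_i$ contains a finite set with the same span.

**Lemma 3.3.** Suppose that Assumptions 2.1 and 3.1 hold. If $J$ is minimal among the sets that are not attainable, then $J$ is balanced and $\dim U_J=|J|-1$.

**Proof.** There are no $u_i\in G_i$ and $d\in R^n$ with
$$u_i^Td>0\quad\text{for all } i\in J.\tag{7}$$
Indeed, the gradient inequality would give $f_i(td)\to\infty$ as $t\to\infty$ for all $i\in J$, and Lemma 3.1 would make $J$ attainable.

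In particular, $J$ has no linearly independent representatives. Every proper subset of $J$ has them, by attainability and Assumption 2.1. Rado's theorem now gives $\dim U_J=|J|-1$.

Let $w\in R_J$, and suppose that $u_j^Tw<0$ for some $j\in J$ and $u_j\in G_j$. Choose independent representatives $u_i$ for $i\in J\setminus\{j\}$, and choose $d'$ with $u_i^Td'=1$ for these $i$. Then $d=d'-tw$ satisfies (7) for large $t$, a contradiction. Hence $R_J=U_J^\perp$. ∎

**Theorem 3.1.** Suppose that Assumptions 2.1 and 3.1 hold. Then there are a partition of $I$ into nonempty blocks $J_1,\dots,J_p$ and an invertible linear change of variables
$$x\mapsto(x_{[1]},\dots,x_{[p]})\in R^{n_1}\times\dots\times R^{n_p},\qquad n_j\ge1,$$
with the following properties.

(i) For $i\in J_j$, the function $f_i$ depends only on $x_{[j]}$.

(ii) The balanced sets are exactly the unions of blocks.

(iii) $m_j:=|J_j|\le n_j+1$ for every $j$.

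(iv) A set is attainable if and only if it contains no block with $m_j=n_j+1$.

Conversely, every list of pairs of positive integers $(n_j,m_j)$ with $m_j\le n_j+1$ arises in this way from polynomials of degree at most two that satisfy both assumptions.

**Proof.** Since $R_{J\cup J'}=R_J\cap R_{J'}$, unions of balanced sets are balanced. By Lemma 3.2, so are complements. The balanced sets therefore form a Boolean algebra. Let $J_1,\dots,J_p$ be its atoms. This gives (ii).

By Lemma 3.2, each $U_{J_j}$ is complementary to the sum of the others. Hence $R^n=U_{J_1}\oplus\dots\oplus U_{J_p}$. Let the columns of $B_j$ be a basis of $U_{J_j}$, and put $x_{[j]}=B_j^Tx$. A function whose gradients lie in $U_{J_j}$ is constant along $\ker B_j^T$, which gives (i). Also $n_j\ge1$, because the constraints are nonconstant.

A block with $m_j>n_j$ is not attainable, by Assumption 2.1. Let $J$ be a minimal unattainable set. By Lemma 3.3 it is a union of blocks whose numbers $m_j-n_j$ sum to 1. One of these blocks has $m_j>n_j$. By minimality, $J$ equals that block, and $m_j=n_j+1$.

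On the other hand, any block with $m_j>n_j$ contains a minimal unattainable set, which must be the block itself. This proves (iii) and (iv).

For the converse, first take a single pair $(n,m)$ with $m\le n+1$. On $R^{m-1}\times R^{n-m+1}$ define
$$f_i(y,z)=y_i+\|z\|^2-1\quad(i<m),\qquad f_m(y,z)=-\sum_{i<m}y_i+\|z\|^2-1.\tag{8}$$
The origin is feasible. The feasible set is bounded, since on it $\|z\|\le1$, $y_i\le1$ and $\sum y_i\ge-1$.

A nontrivial relation $\sum\lambda_ig_i=0$ forces all $\lambda_i$ to be equal, and then $z=0$. In that case $\sum f_i=-m<0$. So at every point the constraints with $f_i\ge0$ have independent gradients. This property implies Assumption 2.1, and it passes to Cartesian products.

For a nonempty proper subset $J$ of the constraints (8), the cone $R_J$ is given by $z=0$ and $|J|$ independent linear inequalities. It is not a subspace. Hence the blocks of a product of systems (8) are exactly its factors. ∎

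**Corollary 3.1.** Suppose that Assumption 3.1 holds.

(i) Under Assumption 2.1, $m\le n+p\le2n$. If $m=2n$, then $\Omega$ is a parallelepiped.

(ii) Under Assumption 2.1, no proper subfamily of the constraints defines a bounded set.

(iii) For affine constraints, Assumption 2.1 holds if and only if $\Omega$ is affinely equivalent to an $n$-dimensional product of simplices and the constraints correspond one-to-one to its facets.

**Proof.** (i) Sum the inequalities $m_j\le n_j+1$. If $m=2n$, then every $n_j=1$, so $\Omega$ is a product of intervals in the new variables.

(ii) If $R_J=\{0\}$, Lemma 3.2 gives $U_{I\setminus J}=\{0\}$. Since the constraints are nonconstant, $J=I$.

(iii) Under Assumption 2.1, $\Omega$ has an interior point by LICQ. A bounded polyhedron with interior in $R^{n_j}$ needs at least $n_j+1$ inequalities, and with exactly that many it is a simplex. Conversely, the facet inequalities of a simplex are, up to affine coordinates and positive factors, the system (8) with $m=n+1$. These changes preserve the independence property proved for (8). ∎

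In the plane, for example, either $m\le3$ or $\Omega$ is a parallelogram.

**Remark 3.1.** When there are equality constraints, [4] adds all their gradients to the family in Assumption 2.1. In a convex program with $l$ affine equalities, the inequalities restricted to the corresponding affine subspace then satisfy Assumption 2.1. After constant restrictions are discarded, Theorem 3.1 applies with $n-l$ in place of $n$.

**Remark 3.2.** Both boundedness and convexity are needed. The convex functions $f_i=ie^{x_1}-x_2$, $1\le i\le m$, have distinct values and pairwise independent gradients everywhere. They satisfy Assumption 2.1 on $R^2$ for every $m$.

Next, let $P=\{l_i\le0,\ i\in I\}$ be any simple polytope, given by its facets. By compactness, for small $\delta>0$ the $l_i$ that are nonnegative at any given point of $P_\delta=\{l_i<\delta,\ i\in I\}$ have independent gradients. Composing the $l_i$ with a diffeomorphism $R^n\to P_\delta$ gives a system that satisfies Assumption 2.1. Its feasible set is compact and has the face structure of $P$.

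## 4. Failure of global convergence

By Corollary 3.1(ii), adding a redundant constraint to a bounded convex system always violates Assumption 2.1. We now show that a suitable redundant constraint also defeats the algorithm. In this section, $f_0$ and $f_2,\dots,f_m$ need not be convex.

**Assumption 4.1.** (i) The gradient $g_1$ is locally Lipschitz, and for some $\mu>0$,
$$f_1(x+d)\ge f_1(x)+g_1(x)^Td+\mu\|d\|^2\quad\text{for all }x,d.$$
(ii) A point $v$ satisfies $f_1(v)>0$, and $f_i(v)\ne0$ and $f_i(v)<f_1(v)$ for $2\le i\le m$. The vectors $g_0(v)$ and $g_1(v)$ are linearly independent.

For $\Lambda\ge2$ define
$$q=\sqrt{\frac\mu2}\,\frac{g_0(v)}{\|g_0(v)\|},\qquad y(x)=q^T(x-v),\qquad s(x)=f_1(v)+y(x)^2-f_1(x),$$
and append the constraint
$$f_{m+1}(x):=-\Lambda s(x)\le0.\tag{9}$$
The function $f_{m+1}$ is strongly convex, and it is strictly negative on $\Omega$. So it changes neither the feasible set nor the active constraints at any feasible point. For the rest of this section, the algorithm and its notation refer to the enlarged problem.

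Fix a closed ball $V$ about $v$ on which $f_1>\max\{0,f_2,\dots,f_m\}$, none of $f_1,\dots,f_m$ vanishes, and $q$, $g_1(x)$ are independent. For $\delta$ smaller than its radius, put
$$S=\{x:\ \|x-v\|<\delta,\ \ y(x)>0,\ \ 0\le s(x)\le y(x)^2/\Lambda\}.$$
The letters $c,C$ denote positive constants that may change from line to line. They may depend on the original problem, $v$, $V$, $a$, $b$ and the parameters of the algorithm. They do not depend on $\Lambda$, $\delta$, $x$ or $H$.

**Lemma 4.1.** Suppose that Assumptions 2.2 and 4.1 hold and that $\Lambda$ is large. At every $x\in S$, system (2) is nonsingular, and $d\in\{d_1,d_2\}$ satisfies
$$q^Td\le-c/y,\qquad\|d\|\le C/y,\qquad|g_1^Td|\le C.\tag{10}$$
Moreover, $g_1^Td_1=-r$. The number $\ell:=\nabla s(x)^Td_1$ satisfies $|\ell|\le C/\Lambda$, and $\ell>0$ if $s(x)=0$.

**Proof.** On $S$ we have $\varphi=f_1$, $\bar f_1=0$, and $\bar f_i\le-c$ for $2\le i\le m$. By (6), $\|d_0\|\le C$, and
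$$r,r'\in[c,C],\qquad Q_1=0,\qquad Q_i\in[c,C]\ \ (2\le i\le m),\qquad Q_{m+1}\le C\Lambda^2s.$$
In both systems $|\zeta_i|\le C$ for $i\le m$, and row $i=1$ reads $g_1^Td=-\zeta_1$.

We have $g_{m+1}=\Lambda(g_1-2yq)$. Substitute
$$h_1'=h_1+\Lambda h_{m+1},\qquad\xi=-2y\Lambda h_{m+1},\qquad\omega=\frac{Q_{m+1}}{(2y\Lambda)^2}\le\frac C\Lambda.$$
Using row $i=1$, the first and last equations of (2) become
$$Hd+h_1'g_1+\sum_{i=2}^mh_ig_i+\xi q=0,\qquad q^Td-\omega\xi=-\frac{\Delta}{2y},\tag{11}$$
where $\Delta=\zeta_1-\zeta_{m+1}/\Lambda$. For $d_1$ we have $\Delta=(1-1/\Lambda)r$. For $d_2$ we have $\Delta=(1-1/\Lambda)r'+(q^Td_0)^2$. In both cases $\Delta\in[c,C]$.

The new system has the form (2), with columns $g_1,\dots,g_m,q$ and diagonal entries $0,Q_2,\dots,Q_m,\omega$. Since $g_1$ and $q$ are independent on $V$, its matrix lies in a fixed compact set of nonsingular matrices. Hence $\|d\|+|\xi|\le C/y$. Now (11) gives $q^Td\le-c/y+C/(\Lambda y)$, and (10) follows for large $\Lambda$.

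Finally, for $d_1$,
$$\ell=2y\,q^Td_1+r=r/\Lambda+2y\omega\xi,$$
and $\omega=0$ when $s=0$. ∎

**Lemma 4.2.** Suppose that Assumptions 2.2 and 4.1 hold. There is a constant $C_0$ such that, for large $\Lambda$ and small $\delta$, the iteration at any $x\in S$ is well defined and produces a point $x^+$ with
$$0<y(x^+)<y(x),\qquad\|x^+-x\|\le C_0\,(y(x)-y(x^+)),\qquad0\le s(x^+)\le y(x^+)^2/\Lambda.$$

**Proof.** Note that $y\le\|q\|\delta$ on $S$.

(a) *Step 2 fails.* Let $d$ be $d_0+d_2$ or $d_1$. For small $\delta$, (10) gives $\|d\|\ge c/y$ and $|g_1^Td|\le C$. The second test in (3) or (5) implies $f_1(x+td)\le f_1(x)$. By strong convexity this requires $t\le|g_1^Td|/(\mu\|d\|^2)$, and hence
$$t\le Cy^2,\qquad t\|d\|\le Cy.\tag{12}$$
Step 2 only tries $t\ge\min\{1,\epsilon\}$, so it fails for small $\delta$.

(b) *Step 3 gives $\hat d=d_1$.* From now on $d=d_1$. Since $g_0(v)$ is a positive multiple of $q$, (10) gives $g_0(v)^Td\le-c\|d\|$. Therefore
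$$\left|\frac{g_0(z)^Td}{g_0(v)^Td}-1\right|\le C\|g_0(z)-g_0(v)\|\quad\text{for all }z.\tag{13}$$
For small $\delta$ we get $g_0(x)^Td\le-c/y\le\theta g_0(x)^Td_0$. Thus $\beta=1$.

(c) *The added constraint determines the steplength.* Write $s(x+td)=s+\ell t-E(t)$, where
$$E(t)=f_1(x+td)-f_1(x)-t\,g_1^Td-t^2(q^Td)^2\ge\tfrac\mu2t^2\|d\|^2.$$
By concavity of $s$ and Lemma 4.1, the set of $t\ge0$ with $s(x+td)\ge0$ is an interval $[0,T]$ with $T>0$. At its endpoint, $E(T)=s+\ell T$. Hence $u=T/y^2$ satisfies $cu^2\le(1+Cu)/\Lambda$, and so
$$T\le C\Lambda^{-1/2}y^2,\qquad T\|d\|\le C\Lambda^{-1/2}y.\tag{14}$$
For small $\delta$, $T<1$ and the segment from $x$ to $x+Td$ lies in $V$.

Suppose that $t>T$ passes the second test in (5). Then $x+td\in V$ by (12). The signs of $f_1,\dots,f_m$ are unchanged there, while $f_{m+1}$ has become positive. So the third test fails.

Now let $0<t\le T$. Then $I^-(x+td)=I^-(x)$. By (10) and (14), for large $\Lambda$,
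$$\varphi(x+td)=f_1(x+td)\le\varphi-tr+Ct^2\|d\|^2\le\varphi-t(r-C\Lambda^{-1/2})\le\varphi-\hat\alpha tr.$$
The segment lies within $C\delta$ of $v$. So for small $\delta$, the mean value theorem and (13) give $f_0(x+td)-f_0(x)\le\hat\alpha t\,g_0(x)^Td$.

Thus (5) holds exactly for $0<t\le T$, and Step 4 selects $t\in(\eta T,T]$.

(d) *The new point.* By (10) and (14),
$$(1-C\Lambda^{-1/2})\,y\le y(x^+)<y.\tag{15}$$
Also $\|d\|\le-C_0\,q^Td$ by (10), which gives the bound on $\|x^+-x\|$.

We have $E(t)\ge\frac\mu2\eta^2T^2\|d\|^2$ and $E(T)\le CT^2\|d\|^2$. So $E(t)\ge\kappa E(T)=\kappa(s+\ell T)$ for some $\kappa\in(0,1)$ independent of $\Lambda$, $\delta$, $x$ and $H$. It follows that
$$0\le s(x^+)\le(1-\kappa)s+2|\ell|T\le(1-\kappa+C\Lambda^{-1/2})\,y^2/\Lambda.$$
For large $\Lambda$, (15) shows that $y(x^+)>0$ and that the right side is at most $y(x^+)^2/\Lambda$. ∎

**Theorem 4.1.** Suppose that Assumption 4.1 holds, and fix $a$, $b$ and the parameters of Algorithm 2.1. For every sufficiently large $\Lambda$ and every $\delta>0$, there is a nonempty open set $W$ with the following property.

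Apply Algorithm 2.1 to problem (1) with the redundant constraint (9), from any $x^0\in W$ and with any matrices satisfying Assumption 2.2. Then all iterations are well defined, and the iterates converge to a point within $\delta$ of $v$. This point is infeasible and is not stationary for $\varphi$.

**Proof.** We may decrease $\delta$ so that Lemma 4.2 applies. Put
$$W=\{x:\ y(x)>0,\ \ 0<s(x)<y(x)^2/\Lambda,\ \ \|x-v\|+C_0\,y(x)<\delta\}.$$
The functions $y$ and $s$ vanish at $v$ and have independent gradients $q$ and $-g_1(v)$ there. So $(y,s)$ maps each neighbourhood of $v$ onto a neighbourhood of the origin, and $W$ is nonempty.

By Lemma 4.2 and induction, $\|x^k-v\|+C_0\,y(x^k)$ is nonincreasing and all $x^k$ lie in $S$. Moreover,
$$\sum_k\|x^{k+1}-x^k\|\le C_0\,y(x^0).$$
The iterates therefore converge to some $x^*$ with $\|x^*-v\|\le\delta$ and $f_{m+1}(x^*)\le0$. Near $x^*$ we have $\varphi=f_1>0$, and $g_1(x^*)\ne0$. ∎

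**Corollary 4.1.** Let $n\ge2$ and let $\Omega$ be bounded. Let $v$ be a point outside the convex hull of $\Omega$ with $g_0(v)\ne0$ and $f_i(v)\ne0$ for $1\le i\le m$. Fix $a$, $b$ and the parameters. Then two strongly convex quadratic constraints, both strictly satisfied on $\Omega$, can be added to (1) so that the conclusion of Theorem 4.1 holds.

**Proof.** Choose an open ball, with centre $z$ and radius $R$, that contains $\Omega$ and whose closure excludes $v$. After a small change of $z$, the vectors $v-z$ and $g_0(v)$ are independent. A large multiple of $\|x-z\|^2-R^2$ can then serve as $f_1$ in Assumption 4.1. Apply Theorem 4.1. ∎

The simplest instance of Theorem 4.1 is
$$\min\ x_2\quad{\rm s.t.}\quad x_1^2+x_2^2-1\le0,\qquad\Lambda\,(x_1^2+\tfrac12x_2^2-4)\le0,$$
with $v=(2,0)$. LICQ holds throughout the feasible disc. Strict complementarity and the second-order sufficient conditions hold at the solution $(0,-1)$. Nevertheless, for large $\Lambda$, an open set of initial points leads to limits near $(2,0)$.

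## 5. Finite feasibility without linear independence

Let $N=(g_i,\ i\in I)$ and $M=N^TH^{-1}N+{\rm diag}(Q_i)$. Step 3 computes $d_1=-H^{-1}Nh$, where $h$ minimizes
$$\tfrac12h^TMh-r\sum_{i\in I}h_i\tag{16}$$
over $R^m$. We restrict the sign of $h$.

**Algorithm 5.1.** Run Algorithm 2.1 with two changes at infeasible iterates. Skip Step 2 if (2) is singular. In Step 3, take $d_1=-H^{-1}Nh$, where $h$ minimizes (16) over $h\ge0$.

Using inequalities to avoid linear independence is a familiar idea; compare the norm-relaxed subproblems of [2]. The next theorem shows that it suffices here. It also needs none of the second-order conditions under which finite feasibility is proved in [4, Section 4].

**Theorem 5.1.** Suppose that Assumption 2.2 holds, that $g_0,\dots,g_m$ are locally Lipschitz, and that the constraints are convex. Suppose also that $\Omega$ is bounded and that some $\hat x$ satisfies all constraints strictly. For every $\Phi>0$ there is a constant $C$ such that Algorithm 5.1, started at any $x^0$ with $0<\varphi(x^0)\le\Phi$, reaches $\Omega$ in at most $1+C\varphi(x^0)^{1-\sigma}$ iterations.

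**Proof.** The iterates stay in the compact set $\{\varphi\le\Phi\}$, and all constants below are uniform on it. Choose $\gamma>0$ with $f_i(\hat x)\le-\gamma$ for all $i\in I$. Convexity gives $g_i^T(\hat x-x)\le-\gamma+|\bar f_i|$. So by (6), every $h\ge0$ satisfies
$$\gamma\|h\|_1\le\sum_ih_i|\bar f_i|-(\hat x-x)^TNh\le C\,(h^TMh)^{1/2}.$$
Hence (16) has a minimizer over $h\ge0$. It satisfies $(Mh)_i\ge r$ and $h^TMh=r\|h\|_1$. Therefore
$$\|h\|_1\le Cr,\qquad\|d_1\|\le Cr,\qquad g_i^Td_1\le-r+Q_ih_i\le-r+C|\bar f_i|.$$
Since $g_i^Td_0\le|\bar f_i|$, we obtain $g_i^T\hat d\le-\beta r+C|\bar f_i|$.

Either $\beta=1$, or (4) holds with equality. In the second case, $|g_0^T(d_1-d_0)|\le Cr$ and (6) give $\beta r\ge c(\|d_0\|^2+\varphi^\theta)$. Since $\theta<\sigma$ and $d_0$, $\varphi$ are bounded, both cases yield
$$\beta r\ge c(\|d_0\|^2+\varphi^\sigma),\qquad\|\hat d\|^2\le C\beta r,\qquad\|\hat d\|^2\le C(\|d_0\|^2+\varphi^\theta).$$

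For all $t$ up to a uniform $t_0\in(0,1]$, it follows that
$$f_i(x+t\hat d)-(f_i-\bar f_i)\le(1-Ct)\bar f_i-t\beta r+Ct^2\beta r\le-\hat\alpha t\beta r.$$
Here $f_i-\bar f_i$ equals $0$ on $I^-(x)$ and $\varphi$ elsewhere. So the last two tests in (5) hold.

By (4) and (6),
$$\rho\varphi^\theta-g_0^T\hat d\ge(\rho-1)\varphi^\theta+\tfrac{\theta a}2\|d_0\|^2\ge c\|\hat d\|^2.$$
Together with $f_0(x+t\hat d)\le f_0(x)+tg_0^T\hat d+Ct^2\|\hat d\|^2$, this gives the first test after a uniform decrease of $t_0$.

Thus Step 4 accepts some $t\ge\eta t_0$, while Step 2 can only accept $t\ge\min\{1,\epsilon\}$. In either case
$$\varphi(x^{k+1})\le\max\{0,\ \varphi(x^k)-c\,\varphi(x^k)^\sigma\}.$$
As long as $\varphi(x^{k+1})>0$, concavity gives $\varphi(x^{k+1})^{1-\sigma}\le\varphi(x^k)^{1-\sigma}-(1-\sigma)c$. The bound follows. ∎

Once Algorithm 5.1 reaches $\Omega$, it stays there and coincides with Algorithm 2.1. From then on its linear systems are nonsingular under ordinary LICQ on $\Omega$.

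## 6. Test problems

The following criterion also applies to nonconvex constraints.

**Lemma 6.1.** If a subfamily of the constraints defines a bounded set $D\not\subseteq\Omega$, then Assumption 2.1 fails.

**Proof.** Let $x$ maximize $\varphi$ on $D$, so that $\varphi(x)>0$. Assumption 2.1 would give a $d$ with $g_i^Td=-1$ when $f_i(x)=0$, and $g_i^Td=1$ when $f_i(x)=\varphi(x)$. A short step along $d$ would stay in $D$ and increase $\varphi$. ∎

Tables 3 and 4 of [4] contain sixteen problems from [12]. At least ten of them violate Assumption 2.1.

| Problems | Reason |
|---|---|
| 024, 044 | The constraints are affine, $\Omega$ is bounded and $m>2n$ (Corollary 3.1). |
| 031, 034, 036, 037, 065, 066 | The bounds define a box that another constraint cuts (Lemma 6.1). |
| 043 | One constraint defines a ball that another constraint cuts (Lemma 6.1). |
| 076 | Five constraints define a simplex that another constraint cuts (Lemma 6.1). |

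Problems 012 and 029 (one ellipsoid each) and problem 035 (a simplex) do satisfy the assumption. The successful runs reported in [4] for the ten problems above lie outside the hypotheses of its convergence theorem.

## 7. Conclusions

For convex constraints with a nonempty bounded feasible set, the global linear independence assumption of [4] forces a linear product structure. A factor of dimension $k$ has at most $k+1$ constraints, and all such sizes occur. Outside this class, redundant constraints can make the algorithm converge to infeasible points. For convex constraints, a sign restriction in one subproblem removes this failure.

The construction in Section 4 uses a curved constraint with a large scale factor. We have not determined whether Algorithm 2.1 can converge to an infeasible point when all constraints are affine and strictly feasible.
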